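\documentclass[a4paper,aps,prl,onecolumn,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\begin{document}
\title{Circulation in the stochastic Euclidean bipartite matching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The electrostatic theory of the quadratic matching between two sets of $N$ random points with density $\rho$ in $\R^d$ predicts an irrotational displacement field. We ask how much the optimal matching actually circulates. We prove that the components of the displacements along any flow preserving $\rho$ are uncorrelated to all orders, exactly, for every $N$ and $d$. On the flat hypertorus the transverse structure factor is therefore constant, and equals the average optimal cost divided by $d$. For $N\to\infty$ and $d\ge2$ the circulation is a Gaussian white noise, independent of the electrostatic field. We also obtain the mean displacement. For nonuniform $\rho$, it corrects the electrostatic correlation function in $d=4$ and dominates it in $d\ge5$.
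\end{abstract}
\maketitle

The \textit{Euclidean bipartite matching problem} is the discrete form of the transport problem of Monge \cite{Monge}. An instance consists of $N$ red points $\mR=\{r_i\}$ and $N$ blue points $\mB=\{b_i\}$ in a domain $\Omega\subset\R^d$. In the \textit{quadratic} case one looks for the permutation $\pi$ that minimizes $\sum_i|b_{\pi(i)}-r_i|^2$. We denote the optimal displacements by
\begin{equation}
\mu_i\coloneqq b_{\pi(i)}-r_i .
\end{equation}
In the \textit{stochastic} problem the $2N$ points are independent with density $\rho$. A bar denotes the average over the instances, $\rho_\mR$ and $\rho_\mB$ are the two empirical probability measures, and $E_N\coloneqq\overline{|\mu_1|^2}$ is the \textit{average optimal cost}.

The cost has been studied at length, both in probability \cite{AKT} and in statistical physics \cite{MP,CLPS}. For $d\ge2$ its natural scale is
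\begin{equation}
\eps_N\coloneqq\frac{\ln N}{N}\quad(d=2),\qquad \eps_N\coloneqq N^{-2/d}\quad(d\ge3).
\end{equation}
For the uniform density on the unit cube it is known that
\begin{equation}\label{beta}
\lim_{N\to\infty}E_N/\eps_N=\beta_d\in(0,\infty).
\end{equation}
Ambrosio, Stra and Trevisan \cite{AST} proved this for $d=2$, with $\beta_2=1/2\pi$, and Goldman and Trevisan \cite{GT} for $d\ge3$. Planar nonuniform densities were treated in \cite{AGT}. Recently Xu \cite{Xu} obtained the subleading term in $d=2$, and the limit $\beta_d\int\rho^{1-2/d}$ in $d\ge5$. On the role of boundary conditions, see also \cite{HW}.

The displacements are less well understood. Caracciolo and Sicuro \cite{CS} argued that, for large $N$, they behave as the electric field in a dielectric of permittivity $\rho$,
\begin{equation}\label{electro}
\mu=\nabla\varphi,\qquad \nabla\cdot(\rho\nabla\varphi)=\rho_\mR-\rho_\mB,
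\end{equation}
with Neumann boundary conditions. If $G_\rho$ is the Green's function of this problem, their two-point correlation function is $C_0(x,y)/N$, where
\begin{equation}\label{C0}
C_0(x,y)\coloneqq2\sum_{a=1}^d\operatorname{Cov}_{z\sim\rho}\big[\partial_{x_a}G_\rho(x,z),\,\partial_{y_a}G_\rho(y,z)\big].
\end{equation}
Regularized forms of Eq.~\eqref{electro} have been justified in $d=2$ \cite{AGlT,CM}. For the transport between random points and the uniform measure on the torus, Goldman and Huesmann \cite{GH} proved that the displacement converges to a curl-free Gaussian field in $d=2,3$. Further limit theorems on the scale $N^{-1/2}$ are given in \cite{GMS,Kono}.

In this Letter we study the part of the displacement that Eq.~\eqref{electro} sets to zero. For a vector field $\xi$, let
\begin{equation}
\Gamma_N[\xi]\coloneqq\sum_{i=1}^N\xi(r_i)\cdot\mu_i .
\end{equation}
We call $\xi$ \textit{solenoidal} if it is bounded and $\int\rho\,\xi\cdot\nabla h=0$ for all $h\in C^\infty(\R^d)$. For smooth data this means that $\nabla\cdot(\rho\xi)=0$ and that $\xi$ is tangent to $\partial\Omega$, so that its flow preserves $\rho$. In this case we call $\Gamma_N[\xi]$ the \textit{circulation} of the matching along $\xi$. The total angular momentum of a matching in a disc is an example.

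Its electrostatic counterpart, $N\int\rho\,\xi\cdot\nabla\varphi$, vanishes on every instance. The circulation itself does not, because the field is sampled at the very points that generate it. To our knowledge, such quantities have so far appeared only as error terms. We find that they obey an exact law.

\begin{theorem}\label{T1}
Let $b_1,\dots,b_N\in\R^d$ be fixed and distinct, and let $r_1,\dots,r_N$ be independent with any density $\rho$ of bounded support. Let $\xi$ be solenoidal, and let $f$ be bounded with $\int\rho f=0$. Both may be complex valued. Then
\begin{equation}\label{main}
\overline{\prod_{i=1}^N\big[1+f(r_i)+\xi(r_i)\cdot\mu_i\big]}=1 .
\end{equation}
\end{theorem}

Take $f=0$ and $\xi=t_1\xi_1+\dots+t_k\xi_k$, with all $\xi_a$ solenoidal. The red points are exchangeable, so the coefficient of $t_1\cdots t_k$ gives
\begin{equation}\label{allorders}
\overline{\prod_{i=1}^k\xi_i(r_i)\cdot\mu_i}=0,\qquad 1\le k\le N .
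\end{equation}
In particular,
\begin{equation}\label{variance}
\overline{\Gamma_N[\xi]}=0,\qquad \overline{|\Gamma_N[\xi]|^2}=N\,\overline{|\xi(r_1)\cdot\mu_1|^2}.
\end{equation}
Although each $\mu_i$ depends on the whole instance, the variance is exactly that of a sum of independent terms. The extension to general costs is given in the Supplemental material.

Our derivation starts from the fact that the optimal assignments of $N-1$ points to $N$ targets form a tree. This is the linkage tree of \cite{SZ,RGST}, studied in the Euclidean setting by Caracciolo, Sicuro and Sportiello \cite{CSS}. The cells associated with the last red point were used by Xu \cite{Xu}. A change of variables to dual potentials, combined with the matrix-tree theorem, was used by Mordant \cite{Mordant} for independent costs. Our additional observation is that a solenoidal field makes the resulting weighted directed graph \textit{Eulerian}.

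\begin{proof}[Proof of Theorem \ref{T1}]
Let $\sigma$ be a function and $J$ a vector field on $\R^d$, both complex, smooth and compactly supported, with $\nabla\cdot J=0$. Put $g_j(x)\coloneqq\sigma(x)+J(x)\cdot(b_j-x)$. We shall prove that
\begin{equation}\label{Z}
Z[\sigma,J]\coloneqq\int\prod_{i=1}^Ng_{\pi(i)}(x_i)\,dx_1\cdots dx_N=\Big(\int\sigma\Big)^N,
\end{equation}
where $\pi$ is optimal for the red points $x_1,\dots,x_N$. The optimum is unique almost everywhere, since the costs of two assignments differ by a nonconstant affine function of the $x_i$. For fields supported in a fixed ball, $Z$ is continuous in the $L^1$ norm. Hence Eq.~\eqref{main} follows by mollifying $\sigma=(1+f)\rho$ and $J=\rho\xi$. The case $N=1$ holds because $b_1-x$ is a gradient, so let $N\ge2$.

\textit{The tree.} For $w\in\R^N$ with $w_N=0$, define
\begin{equation}\label{phiw}
\phi_w(x)\coloneqq\min_j\big(|x-b_j|^2+w_j\big).
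\end{equation}
Let $V_j(w)$ be the closed polyhedron on which the index $j$ attains the minimum, and let $F_{jl}(w)\coloneqq V_j(w)\cap V_l(w)$. Let $\tau=(\tau_1,\dots,\tau_{N-1})$ denote a spanning tree on $\{1,\dots,N\}$ with labeled edges. We say that $(w,\tau)$ is \textit{adapted} to $\mathbf x=(x_1,\dots,x_{N-1})$ if $x_i\in F_{\tau_i}(w)$ for all $i$.

An adapted pair always exists. Consider the transport problem with supply $N$ at each $x_i$ and demand $N-1$ at each $b_j$. An optimal vertex of this linear program is supported on a forest. A component with $n_1$ red and $n_2$ blue points satisfies $n_1N=n_2(N-1)$, so there is only one component, and it has $2N-2$ edges. Each $x_i$ needs at least two neighbors, and so has exactly two. These form the edge $\tau_i$, and complementary slackness provides $w$.

Given an adapted pair, orient $\tau$ toward a vertex $k$, and let $\pi_k(i)$ be the tail of $\tau_i$. Then $\pi_k$ is a bijection onto $\{1,\dots,N\}\setminus\{k\}$. By Eq.~\eqref{phiw}, any such bijection costs at least
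\[
D_k\coloneqq\sum_{i<N}\phi_w(x_i)-\sum_jw_j+w_k,
\]
and $\pi_k$ attains this value. Thus $w_k=D_k-D_N$ is a difference of optimal costs, and $w=w(\mathbf x)$ is unique. For almost every $\mathbf x$ all the $\pi_k$ are unique, and so is $\tau$, because $\tau_i=\{\pi_k(i):1\le k\le N\}$. By the same argument, if $x_N\in V_k(w)$, the optimal matching of all $N$ points is $\pi_k$ completed by $\pi(N)=k$.

The last fact and the symmetry among the red points give
\begin{equation}\label{dZ}
\frac{d}{dt}Z[\sigma,tJ]\Big|_{t=1}=N\sum_{k=1}^N\int\Psi_k(w(\mathbf x))\prod_{i<N}g_{\pi_k(i)}(x_i)\,d\mathbf x,
\end{equation}
where $\Psi_k(w)\coloneqq\int_{V_k(w)}J(x)\cdot(b_k-x)\,dx$. Note that
\begin{equation}\label{sumPsi}
\sum_k\Psi_k(w)=-\frac12\int J\cdot\nabla\phi_w=0 .
\end{equation}

\textit{The change of variables.} Fix $\tau$. For $\tau_i=\{j,l\}$, the function $s_i\coloneqq|x_i-b_l|^2-|x_i-b_j|^2$ is affine in $x_i$, with gradient of length $2|b_j-b_l|$. The equations $w_j-w_l=s_i$ relate $w$ and $s$ by a linear map of determinant $\pm1$, because $\tau$ is a tree. Moreover, $\tau$ is the tree of $\mathbf x$ exactly when their solution $w$ satisfies $x_i\in F_{\tau_i}(w)$ for all $i$. By Fubini's theorem we can therefore integrate over $w\in\R^{N-1}$ and, at fixed $w$, over each $x_i\in F_{\tau_i}(w)$ separately. With $d\mathcal H$ the surface measure, put
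\begin{equation}
a_{jl}(w)\coloneqq\frac{1}{2|b_j-b_l|}\int_{F_{jl}(w)}g_j\,d\mathcal H\quad(j\ne l),\qquad
T_k(w)\coloneqq\sum_{\text{trees}}\ \prod_{j\to l}a_{jl}(w).
\end{equation}
Here the sum runs over the spanning trees on $\{1,\dots,N\}$, and the product over their edges oriented toward $k$. Each tree has $(N-1)!$ labelings of its edges, so Eq.~\eqref{dZ} becomes
\begin{equation}\label{dZ2}
\frac{d}{dt}Z[\sigma,tJ]\Big|_{t=1}=N!\int\sum_k\Psi_k(w)\,T_k(w)\,dw .
\end{equation}

\textit{The Eulerian property.} For almost every $w$ and all $j$, the $N-1$ hyperplanes that define $V_j$ are distinct. Then either $V_j$ has dimension at most $d-2$, or it has an interior and the $F_{jl}$ partition its boundary up to $\mathcal H$-null sets. The outer normal on $F_{jl}$ is $(b_l-b_j)/|b_l-b_j|$, and $g_l-g_j=J\cdot(b_l-b_j)$. In both cases, therefore,
\begin{equation}
\sum_{l\neq j}(a_{lj}-a_{jl})=\frac12\int_{V_j}\nabla\cdot J=0 .
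\end{equation}
Consider the matrix $L$ with $L_{jl}=-a_{jl}$ for $j\ne l$ and $L_{jj}=\sum_{l\ne j}a_{jl}$. Its rows sum to zero by definition, and we have just shown that its columns do too. All cofactors of such a matrix are equal. By the directed matrix-tree theorem \cite{Tutte}, $T_k$ is the $k$-th diagonal cofactor of $L$. Hence $T_k$ does not depend on $k$, as in the classical enumeration of Eulerian circuits \cite{BEST}.

By Eq.~\eqref{sumPsi}, the derivative in Eq.~\eqref{dZ2} vanishes. Applying this to $tJ$, we see that the polynomial $t\mapsto Z[\sigma,tJ]$ is constant. Its value at $t=0$ is $(\int\sigma)^N$.
\end{proof}

Let us now turn to large $N$. From here on both sets of points are random with density $\rho$. We assume that $d\ge2$, that $\Omega$ is a bounded connected Lipschitz domain, and that $\rho$ is positive and $C^1$ on its closure $\Omega_{\rm cl}$. By Eq.~\eqref{variance}, the size of the circulation is governed by the \textit{stress tensor}
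\begin{equation}
\Sigma_N\coloneqq\frac1{N\eps_N}\sum_{i=1}^N(\mu_i\otimes\mu_i)\,\delta_{r_i}.
\end{equation}
In the limit the stress is isotropic, with pressure
\begin{equation}
p(x)\coloneqq\frac{\beta_d}{d}\,\rho(x)^{1-2/d}.
\end{equation}
The following statement is a local, tensorial form of the cost asymptotics recalled above. We prove it in the Supplemental material. We write $A:B\coloneqq\tr(AB)$.

\begin{proposition}
For every continuous matrix field $A$ on $\Omega_{\rm cl}$ and every $q<\infty$,
\begin{equation}\label{stress}
\int A:d\Sigma_N\longrightarrow\int_\Omega p\,\tr A\qquad\text{in }L^q .
\end{equation}
Moreover, $\max_i|\mu_i|\to0$ in probability, and for every $\lambda>0$
\begin{equation}\label{expmom}
\sup_{N\ge2}\ \overline{\exp\Big(\frac{\lambda}{N\eps_N}\sum_i|\mu_i|^2\Big)}<\infty .
\end{equation}
\end{proposition}

\begin{theorem}\label{T2}
Let $\xi$ be real, solenoidal and continuous on $\Omega_{\rm cl}$. Then
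\begin{equation}\label{CLT}
\frac{\Gamma_N[\xi]}{\sqrt{N\eps_N}}\longrightarrow\mathcal N\Big(0,\int_\Omega p\,|\xi|^2\Big)
\end{equation}
in law, and the variance converges too. For bounded real $f,h$, the convergence holds jointly with that of $\sqrt N\int f\,d(\rho_\mR-\rho)$ and $\sqrt N\int h\,d(\rho_\mB-\rho)$, and the three limits are independent.
\end{theorem}

Since $\Gamma_N$ is linear in $\xi$, its limit is a white noise of intensity $p$, restricted to solenoidal fields. It is independent of the charge fluctuations that drive Eq.~\eqref{electro}. In $d=2$ the intensity is $1/4\pi$ for every density.

\begin{proof}
The convergence of the variance follows from Eqs.~\eqref{variance} and \eqref{stress}. Next we show that
\begin{equation}\label{weak}
\overline{|\Gamma_N[\zeta]|}=o\big(N\sqrt{\eps_N}\big)\qquad\text{for every }\zeta\in L^2(\rho).
\end{equation}
For solenoidal $\zeta$ this follows from Eq.~\eqref{variance}. For $\zeta=\nabla u$ with $u$ smooth, Taylor's formula gives $\Gamma_N[\zeta]=\sum_i[u(b_i)-u(r_i)]+O(\sum_i|\mu_i|^2)$, so the left side is $O(\sqrt N+N\eps_N)$. This suffices, because $N\eps_N\to\infty$ and $\eps_N\to0$. These two families span a dense subspace of $L^2(\rho)$. Indeed, a field orthogonal to $J/\rho$ for all divergence-free $J\in C_c^\infty(\Omega)$ is the gradient of an $H^1$ function, and smooth functions are dense in $H^1(\Omega)$. The bound $\overline{|\Gamma_N[\zeta]|}\le N\sqrt{E_N}\,\|\zeta\|_{L^2(\rho)}$ then gives Eq.~\eqref{weak}.

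We now use the product method of McLeish \cite{McLeish}, with Theorem~\ref{T1} in place of the martingale property. We may assume $\int\rho f=0$. Let
\[
X_j\coloneqq\frac{f(r_j)}{\sqrt N}+\frac{\xi(r_j)\cdot\mu_j}{\sqrt{N\eps_N}},\qquad Q\coloneqq\sum_jX_j^2 .
\]
Since $\Omega$ is bounded, $|X_j|\le\eta_N$ for a deterministic $\eta_N\to0$. The cross term in $Q$ tends to zero by Eq.~\eqref{weak} with $\zeta=f\xi$. Hence $Q\to s^2\coloneqq\int\rho f^2+\int p|\xi|^2$ in probability. We have
\[
\prod_j(1+\mathrm iX_j)=e^{\mathrm i\sum_jX_j}\,e^{Q/2+O(\eta_NQ)} .
\]
The last factor is uniformly integrable by Eq.~\eqref{expmom}, so it tends to $e^{s^2/2}$ in $L^1$. By Theorem~\ref{T1}, the average of the left side at fixed $\mB$ equals $1$. Thus the average of $e^{\mathrm i\sum_jX_j}$ at fixed $\mB$ tends to $e^{-s^2/2}$ in $L^1$. Multiply by $\exp[\mathrm i\sqrt N\int h\,d(\rho_\mB-\rho)]$ and average over $\mB$. Since $\xi$, $f$ and $h$ can be rescaled separately, the joint characteristic function converges to the required product.
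\end{proof}

With the solenoidal part under control, we can also find the first correction to Eq.~\eqref{electro}. It is a deterministic \textit{drift} toward the denser regions,
\begin{equation}\label{drift}
v\coloneqq\frac{\nabla p}{2\rho}=\frac{(d-2)\beta_d}{2d^2}\,\rho^{-2/d}\,\nabla\ln\rho .
\end{equation}
A drift along $\nabla\ln\rho$ is known in entropic transport, where it is produced by the temperature \cite{Mordant2,MPal}. Here it is produced by the discreteness of the points.

\begin{theorem}\label{T3}
Assume also that $\partial\Omega$ and $\rho$ are $C^\infty$. Let $\zeta\in C_c^\infty(\Omega;\R^d)$, and let $f$ solve $\nabla\cdot(\rho\nabla f)=\nabla\cdot(\rho\zeta)$ with Neumann boundary conditions. Then
\begin{equation}\label{expansion}
\frac{\Gamma_N[\zeta]}{N}=\int f\,d(\rho_\mB-\rho_\mR)+\eps_N\int_\Omega\rho\,v\cdot\zeta+o(\eps_N)\qquad\text{in }L^2 .
\end{equation}
Let $C_N(x,y)$ be the average of $\mu_1\cdot\mu_2$ given $r_1=x$ and $r_2=y$. After integration against $\rho(x)h(x)\rho(y)\tilde h(y)$, for any $h,\tilde h\in C_c^\infty(\Omega)$,
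\begin{equation}\label{corr}
C_N(x,y)=\frac{C_0(x,y)}{N}+\eps_N^2\,v(x)\cdot v(y)+o\Big(\frac1N+\eps_N^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
By elliptic regularity $f$ extends to a smooth function on $\R^d$, and $\xi\coloneqq\zeta-\nabla f$ is solenoidal. Taylor's formula gives
\[
\frac{\Gamma_N[\zeta]}N=\int f\,d(\rho_\mB-\rho_\mR)-\frac{\eps_N}2\int D^2f:d\Sigma_N+\frac{\Gamma_N[\xi]}N+O\Big(\frac1N\sum_i|\mu_i|^3\Big).
\]
By Eq.~\eqref{variance}, the third term has $L^2$ norm $O(\sqrt{\eps_N/N})=o(\eps_N)$. By the Proposition, the last term is $o(\eps_N)$ in $L^2$, and the coefficient of $\eps_N$ converges in $L^2$ to
\[
-\frac12\int p\,\Delta f=\int\rho\,v\cdot\nabla f=\int\rho\,v\cdot\zeta .
\]
We used the Neumann condition, and then the fact that $v$ is a gradient. This proves Eq.~\eqref{expansion}. Squaring and averaging,
\[
\frac{\overline{\Gamma_N[\zeta]^2}}{N^2}=\frac2N\Var_\rho f+\eps_N^2\Big(\int\rho\,v\cdot\zeta\Big)^2+o\Big(\frac1N+\eps_N^2\Big).
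\]
Integration by parts shows that $\int\rho(x)\zeta(x)\cdot\nabla_xG_\rho(x,z)\,dx$ equals $-f(z)$ up to a constant. Now take for $\zeta$ the function $h$ times a coordinate unit vector, and sum over the $d$ directions. The terms $2\Var_\rho f$ add up to the integral of Eq.~\eqref{C0}. The left side gives $(1-1/N)$ times the integral of $C_N$, plus diagonal terms of order $\eps_N/N$. Eq.~\eqref{corr} follows by polarization.
\end{proof}

We illustrate these results with three examples.

\paragraph{Matching problem on the unit disc}
Let $\Omega$ be the unit disc and let $\rho$ be radial. The rotation field $\xi(x)=(-x_2,x_1)$ is solenoidal, and its circulation is the total angular momentum $\sum_ir_i\wedge b_{\pi(i)}$. For every $N$, every $t\in\mathbb C$ and every position of the blue points,
\begin{equation}
\overline{\prod_i\big(1+t\,r_i\wedge b_{\pi(i)}\big)}=1 .
\end{equation}
Since $p=1/4\pi$ and $\int_\Omega|x|^2\,dx=\pi/2$, Theorem~\ref{T2} gives
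\begin{equation}
\frac1{\sqrt{\ln N}}\sum_{i=1}^Nr_i\wedge b_{\pi(i)}\longrightarrow\mathcal N\Big(0,\frac18\Big),
\end{equation}
whatever the radial profile. By contrast, the total momentum $\sum_i(b_i-r_i)$ is of order $\sqrt N$.

\paragraph{Matching problem on the flat hypertorus}
Theorem~\ref{T1} also holds on $\R^d/\Z^d$, with $\mu_i$ the shortest vector from $r_i$ to its partner (see the Supplemental material). Let $\rho=1$, let $k\in2\pi\Z^d$, and let $\hat u$ be a unit vector orthogonal to $k$. The field $\hat u\,e^{\mathrm ik\cdot x}$ is solenoidal, and the symmetries of the cube give $\overline{\mu_1\otimes\mu_1}=(E_N/d)\,I$. By Eq.~\eqref{variance},
\begin{equation}\label{flat}
\frac1N\,\overline{\Big|\sum_j\hat u\cdot\mu_j\,e^{\mathrm ik\cdot r_j}\Big|^2}=\frac{E_N}{d}.
\end{equation}
The transverse structure factor is thus exactly flat, at every $N$ and every wavelength, including those below the interparticle distance. At $k=0$ we obtain a sum rule for the net winding of the matching, valid in every dimension $d\ge1$:
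\begin{equation}
\overline{\Big|\sum_j\mu_j\Big|^2}=NE_N .
\end{equation}

\paragraph{Matching problem in four or more dimensions}
The two terms in Eq.~\eqref{corr} exchange roles at $d=4$. For $d=2,3$ we have $NC_N\to C_0$, as predicted in \cite{CS}. For $d=4$ the prediction acquires a finite correction,
\begin{equation}
NC_N(x,y)\longrightarrow C_0(x,y)+\frac{\beta_4^2}{256}\,\frac{\nabla\rho(x)\cdot\nabla\rho(y)}{[\rho(x)\rho(y)]^{3/2}} .
\end{equation}
For $d\ge5$ we have $N^{4/d}C_N(x,y)\to v(x)\cdot v(y)$. If $\rho$ is not constant, the correlation function is then of order $N^{-4/d}$, much larger than $1/N$. All these limits are meant in the integrated sense of Theorem~\ref{T3}.

\paragraph{Conclusions}
The component of the optimal matching that electrostatics does not see satisfies an exact identity at finite $N$. Behind it is the fact that, in an Eulerian graph, the weight of the rooted spanning trees does not depend on the root. The identity gives the variance of the circulation and leads to its Gaussian limit. The limiting stress also determines the mean displacement, which sets $d=4$ as the critical dimension for the unsubtracted correlation function in a nonuniform medium. We have not proved that Eq.~\eqref{corr} holds pointwise, and the constants $\beta_d$ remain unknown for $d\ge3$.

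\appendix
\section*{Supplemental material}

\subsection*{Extension of the identity to general costs}
Let $c_1,\dots,c_N$ be locally Lipschitz functions on $\R^d$ or on $\R^d/\Z^d$. Let $\pi$ minimize $\sum_ic_{\pi(i)}(r_i)$, and assume that it is almost surely unique. We show that, for $\rho$, $f$ and $\xi$ as in Theorem~\ref{T1},
\begin{equation}\label{general}
\overline{\prod_i\big[1+f(r_i)+\xi(r_i)\cdot\nabla c_{\pi(i)}(r_i)\big]}=1 .
\end{equation}

Apply Eq.~\eqref{Z} in $\R^N$, with $-b_j$ equal to the $j$-th coordinate unit vector. The optimal permutation for $y_1,\dots,y_N\in\R^N$ then minimizes $\sum_i(y_i)_{\pi(i)}$. Let $O_\pi$ be the open set on which $\pi$ is the unique minimizer. Replace $(\sigma,J)$ by $(\sigma-J\cdot y,-J)$, and note that $\int J\cdot y\,dy=0$. We obtain
\[
\sum_\pi\int_{O_\pi}\prod_i\big(\sigma+J_{\pi(i)}\big)(dy_i)=\Big(\int\sigma\Big)^N .
\]
This extends to compactly supported measures $\sigma,J$ with $\nabla\cdot J=0$, provided that $(|\sigma|+|J|)^{\otimes N}$ is carried by $\bigcup_\pi O_\pi$. Indeed, mollifying the measures amounts to mollifying the indicator functions of the $O_\pi$, and these converge boundedly on that union.

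Now let $\sigma$ and $J_j$ be the images of $(1+f)\rho\,dx$ and $\rho\,\xi\cdot\nabla c_j\,dx$ under the map $c=(c_1,\dots,c_N)$. For smooth $h$ we have $\int\nabla h\cdot dJ=\int\rho\,\xi\cdot\nabla(h\circ c)=0$, since the solenoidal condition extends to Lipschitz test functions by mollification. This proves Eq.~\eqref{general}.

For the squared distance on the hypertorus, $\nabla c_{\pi(i)}(r_i)=-2\mu_i$ almost surely. If the $b_j$ are distinct, the costs of two permutations differ by a piecewise affine function that is nonconstant on each piece, so uniqueness holds.

\subsection*{A priori estimates}
The rest of this material proves the Proposition. We denote by $W_q$ the Wasserstein distances, and use $O_P$ and $o_P$ for orders in probability. Constants may depend on $\Omega$ and $\rho$. The first lemma is of a standard kind, and we follow the smoothing method of \cite{AST}.

\begin{lemma}\label{L1}
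We have $\overline{W_4^4(\rho_\mR,\rho)}\le C\eps_N^2$, and Eq.~\eqref{expmom} holds. For the uniform density on the unit cube, $\sum_i|\mu_i|^2=(\beta_d+o_P(1))N\eps_N$.
\end{lemma}

\begin{proof}
On a bounded connected Lipschitz domain there is a vector kernel with $|H(x,y)|\le C|x-y|^{1-d}$ such that, for every smooth $u$, the difference $u(y)-\int_\Omega H(x,y)\cdot\nabla u(x)\,dx$ does not depend on $y\in\Omega$ \cite{ADM}.

Let $\delta=N^{-1/d}$, and let $\lambda_y$ be the uniform probability measure on $\Omega\cap B(y,\delta)$, a set of volume comparable to $\delta^d$. Put $\nu\coloneqq N^{-1}\sum_i\lambda_{r_i}$. Its average $\overline\nu$ has density at least $1/C$ on $\Omega$. Both $W_4(\rho_\mR,\nu)$ and $W_4(\rho,\overline\nu)$ are at most $\delta$. The kernel $H_\delta(x,y)\coloneqq\int H(x,z)\,\lambda_y(dz)$ is bounded by $C(\delta+|x-y|)^{1-d}$. The field
\[
\jmath(x)\coloneqq\frac1N\sum_i\Big[H_\delta(x,r_i)-\overline{H_\delta(x,r_i)}\Big]
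\]
satisfies $\int u\,d(\nu-\overline\nu)=\int_\Omega\jmath\cdot\nabla u$. The Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS}, along the path $(1-t)\overline\nu+t\nu$, gives
\[
W_4(\nu,\overline\nu)\le C\|\jmath\|_{L^4(\Omega)}\int_0^1(1-t)^{-3/4}dt .
\]
The terms of $\jmath$ are independent and centered, so
\[
\overline{|\jmath(x)|^4}\le\frac C{N^2}\Big(\int_\Omega|H_\delta(x,y)|^2dy\Big)^2+\frac C{N^3}\int_\Omega|H_\delta(x,y)|^4dy
\le C\eps_N^2+C\,\frac{\delta^{4-3d}}{N^3}\le C\eps_N^2 .
\]
This proves the first claim. In particular $E_N\le C\eps_N$.

The measure $\rho$ satisfies a Sobolev and a Poincar\'e inequality. It therefore satisfies a logarithmic Sobolev inequality, and its powers have dimension-free Gaussian concentration \cite[Chapters 5 and 6]{BGL}. The quantity $Y\coloneqq(\sum_i|\mu_i|^2)^{1/2}$ is a $\sqrt2$-Lipschitz function of the instance. Hence $\Pr(|Y-\overline Y|>t)\le2e^{-t^2/C}$. Since $\overline{Y^2}=NE_N\le CN\eps_N$ and $N\eps_N\to\infty$, Eq.~\eqref{expmom} follows. So does the last claim, by Eq.~\eqref{beta}.
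\end{proof}

\subsection*{Estimates for the dual potentials}
Let $w=w(r_1,\dots,r_{N-1})$ be as in the proof of Theorem~\ref{T1}. We use the following result of Xu \cite[Section 2.1]{Xu}: for fixed distinct blue points, the vector of masses $m_j\coloneqq\int_{V_j(w)}\rho$ is uniformly distributed on the simplex $\{m_j\ge0,\ \sum_jm_j=1\}$. In particular it is independent of $\mB$, and $\sum_j\overline{m_j^2}=2/(N+1)$.

\begin{lemma}\label{L2}
We have $\max_i|\mu_i|=o_P(1)$. Moreover, there are functions $\phi,\psi$ on $\Omega_{\rm cl}$, depending on the instance, such that:
\begin{enumerate}
\item[(a)] $\phi(x)+\psi(y)\le|x-y|^2$, with equality on the optimally matched pairs;
\item[(b)] the norms of $\phi$ and $\psi$ in $L^2(\rho)$, $L^2(\rho_\mR)$ and $L^2(\rho_\mB)$ are all $o_P(\sqrt{\eps_N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\phi\coloneqq\phi_w-\int\rho\,\phi_w,\qquad\psi(y)\coloneqq\min_{x\in\Omega_{\rm cl}}\big[|x-y|^2-\phi(x)\big].
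\]
The inequality in (a) is clear. Call a pair \textit{tight} if it gives equality. On $\R^d$, the function $|x-b_j|^2-\phi(x)$ is minimal exactly on $V_j(w)$, which contains the partner of $b_j$. So $(x,b_j)$ is tight for all $x\in V_j(w)\cap\Omega_{\rm cl}$, and (a) follows.

Let $b(x)\coloneqq b_j$ on $V_j(w)$. Then $\nabla\phi=2(x-b(x))$ almost everywhere, and $\mu_N=b(r_N)-r_N$. The point $r_N$ is independent of $(w,\mB)$, so $\overline{\int\rho|\nabla\phi|^2}=4E_N\le C\eps_N$. For $f\in C_c^\infty(\R^d)$, Taylor's formula and Xu's result give
\begin{equation}\label{flatweak}
\int\rho\,\nabla f\cdot\nabla\phi=-2\sum_jm_j\Big[f(b_j)-\int\rho f\Big]+O\Big(\int\rho|\nabla\phi|^2\Big)=O_P\big(N^{-1/2}+\eps_N\big).
\end{equation}
The right side is $o_P(\sqrt{\eps_N})$. For each $\eta>0$ there are finitely many $f_a\in C_c^\infty(\R^d)$ such that
\[
\|u\|_{L^2(\rho)}\le\eta\|\nabla u\|_{L^2(\rho)}+\sum_a\Big|\int\rho\,\nabla f_a\cdot\nabla u\Big|
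\]
for all $u\in H^1(\Omega)$ with $\int\rho u=0$. To see this, expand $u$ in the Neumann eigenfunctions of $\rho^{-1}\nabla\cdot(\rho\nabla\,\cdot\,)$, whose spectrum is discrete, and approximate the first finitely many in $H^1$ by smooth functions. Taking $u=\phi$ and using Eq.~\eqref{flatweak}, we get $\|\phi\|_{L^2(\rho)}=o_P(\sqrt{\eps_N})$.

The Lipschitz constant of $\phi$ on $\Omega_{\rm cl}$ is at most $2\operatorname{diam}\Omega$. Its smallness in $L^2$ therefore implies $\theta^2\coloneqq2\sup_{\Omega}|\phi|=o_P(1)$. Also $\sup|\psi|\le\sup|\phi|$, so tight pairs have length at most $\theta$. In particular $\max_i|\mu_i|\le\theta$.

Every $x$ belongs to a tight pair $(x,y)$. If $|x'-x|\le\theta$, then
\[
\phi(x')-\phi(x)\le|x'-y|^2-|x-y|^2\le3\theta|x'-x| .
\]
If $|x'-x|>\theta$, the left side is at most $\theta^2\le\theta|x'-x|$. So $\phi$ is $3\theta$-Lipschitz. The same holds for $\psi$, since every $y$ also belongs to a tight pair. By Lemma~\ref{L1}, the $W_2$ distances among $\rho$, $\rho_\mR$ and $\rho_\mB$ are $O_P(\sqrt{\eps_N})$. The three norms of $\phi$ thus differ by $o_P(\sqrt{\eps_N})$, and so do those of $\psi$. This proves (b) for $\phi$. For $\psi$, it remains to note that $|\psi(b_{\pi(i)})|\le\theta|\mu_i|+|\phi(r_i)|$, which bounds its norm in $L^2(\rho_\mB)$.
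\end{proof}

\subsection*{Evaluation of the stress tensor}
By Lemmas~\ref{L1} and \ref{L2}, it remains to prove that Eq.~\eqref{stress} holds in probability. Convergence in $L^q$ then follows from Eq.~\eqref{expmom}. The smallness of the potentials allows us to compare matchings locally.

\textit{Localization.} Let $\chi\colon\Omega_{\rm cl}\to[0,1]$ be a fixed Lipschitz function, supported in a closed set $U$. For a set $\gamma$ of disjoint red--blue pairs and a function $k$ on $U\times U$, put
\[
\langle k\rangle_\gamma\coloneqq\frac1{N\eps_N}\sum_{(x,y)\in\gamma}\min\{\chi(x),\chi(y)\}\,k(x,y).
\]
Suppose that $\sum_\gamma|x-y|^2=O_P(N\eps_N)$. Let $u_1,u_2$ be functions on $U$ whose squares, summed respectively over the red and the blue points of $U$, are $o_P(N\eps_N)$. Write $(u_1\oplus u_2)(x,y)\coloneqq u_1(x)+u_2(y)$. The minimum above differs from each of its arguments by $O(|x-y|)$, so the Cauchy--Schwarz inequality gives
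\begin{equation}\label{local}
\langle u_1\oplus u_2\rangle_\gamma=\frac1{N\eps_N}\sum_{(x,y)\in\gamma}\big[(\chi u_1)(x)+(\chi u_2)(y)\big]+o_P(1).
\end{equation}
The last sum depends only on which points $\gamma$ covers.

From now on $\gamma$ is the optimal matching and $c(x,y)\coloneqq|x-y|^2$. Since $\max_i|\mu_i|=o_P(1)$, we have $\langle c\rangle_\gamma=\int\chi\,d\tr\Sigma_N+o_P(1)$.

\textit{Absence of concentration.} Take $U=\Omega_{\rm cl}$, and let $\gamma_4$ be an optimal matching for the cost $|x-y|^4$. Lemma~\ref{L2} and Eq.~\eqref{local} give
\[
\langle c\rangle_\gamma=\langle\phi\oplus\psi\rangle_\gamma=\langle\phi\oplus\psi\rangle_{\gamma_4}+o_P(1)\le\langle c\rangle_{\gamma_4}+o_P(1).
\]
By the Cauchy--Schwarz inequality and the law of large numbers,
\begin{equation}\label{noconc}
\int\chi\,d\tr\Sigma_N\le K_N\|\chi\|_{L^2(\rho)}+o_P(1),\qquad K_N\coloneqq\frac{W_4^2(\rho_\mR,\rho_\mB)}{\eps_N}.
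\end{equation}
Here $K_N=O_P(1)$ by Lemma~\ref{L1}, and $K_N$ does not depend on $\chi$.

The pairs $(\Sigma_N,K_N)$ are tight, for the weak topology of measures on the compact set $\Omega_{\rm cl}$. Let $(\Sigma,K)$ be a limit in law along a subsequence. We pass to the limit in Eq.~\eqref{noconc} for a countable dense family of $\chi$. It follows that, almost surely, the positive semidefinite matrix measure $\Sigma$ has a square integrable density $\Sigma(x)$. We must show that $\Sigma(x)=p(x)I$.

\textit{Comparison with a cube.} Fix $z\in\Omega$ and a symmetric positive definite matrix $A$ with $\det A=1$. Near $z$, the $C^1$ map
\[
x\mapsto\Big(\int_{z_1}^{x_1}\rho(t,x_2,\dots,x_d)\,dt,\ x_2-z_2,\ \dots,\ x_d-z_d\Big)
\]
has Jacobian $\rho$. Composing it with a linear map of determinant one, we obtain a local diffeomorphism $S$ with $S(z)=0$, $\det DS=\rho$ and $DS(z)=\rho(z)^{1/d}A^{1/2}$. For small fixed $\ell$, let $U\coloneqq S^{-1}([-\ell/2,\ell/2]^d)$, so that $\int_U\rho=\ell^d$. On $U\times U$ the cost $c'(x,y)\coloneqq|S(x)-S(y)|^2$ satisfies
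\begin{equation}\label{distort}
\kappa_\ell^{-1}c'(x,y)\le\rho(z)^{2/d}\,(x-y)\cdot A(x-y)\le\kappa_\ell\,c'(x,y),
\end{equation}
where $\kappa_\ell\to1$ as $\ell\to0$.

Let $n_\mR$ and $n_\mB$ be the numbers of red and blue points in $U$, and let $n$ be the smaller one. All three equal $N\ell^d+O_P(\sqrt N)$. Keep $n$ points of each color in $U$, chosen uniformly at random, and discard the other $O_P(\sqrt N)$. Given the counts, the images under $S$ of the kept and discarded points are independent and uniform in the cube.

Let $\gamma'$ be the optimal matching of the kept points for the cost $c'$. After rescaling the cube, Lemmas~\ref{L1} and \ref{L2} and Eq.~\eqref{noconc} apply to $\gamma'$, conditionally on the counts. We denote its potentials, regarded as functions on $U$, by $\phi',\psi'$. Its total cost is
\begin{equation}\label{cubecost}
\sum_{\gamma'}c'=(\beta_d+o_P(1))\,\ell^2\,n\eps_n=(\beta_d\ell^d+o_P(1))\,N\eps_N .
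\end{equation}

The discarded points are negligible for all four potentials. Given the instance, the mean of the sum of $\phi^2$ over the discarded red points is $(1-n/n_\mR)\sum_{\mR\cap U}\phi^2=o_P(\sqrt N\eps_N)$. Given the counts and the kept points, the mean of the corresponding sum of $\phi'^2$ is $(n_\mR-n)\,\ell^{-d}\int_U\rho\,\phi'^2=o_P(\sqrt N\eps_N)$. By Markov's inequality the sums themselves are of this order. The same holds for $\psi,\psi'$ and the blue points. By the Cauchy--Schwarz inequality, the sums of the absolute values over the discarded points are $o_P(\sqrt{N\eps_N})$, and hence $o_P(N\eps_N)$.

Let $\chi$ be supported in $U$. Then Eq.~\eqref{local} applies to both pairs of potentials, and for each pair its right side is the same for $\gamma$ and $\gamma'$, up to $o_P(1)$. Using Lemma~\ref{L2}(a) for the two problems, we find
\begin{subequations}
\begin{align}
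\langle c\rangle_\gamma&=\langle\phi\oplus\psi\rangle_{\gamma'}+o_P(1)\le\langle c\rangle_{\gamma'}+o_P(1),\label{up}\\
\langle c'\rangle_{\gamma'}&=\langle\phi'\oplus\psi'\rangle_{\gamma}+o_P(1)\le\langle c'\rangle_\gamma+o_P(1).\label{down}
\end{align}
\end{subequations}

For $A=I$, combine Eqs.~\eqref{distort}, \eqref{cubecost} and \eqref{up}. Letting $N\to\infty$, and then letting $\chi$ increase to $1$ in the interior of $U$, we obtain almost surely
\begin{equation}\label{upper}
\int_U\tr\Sigma\le\kappa_\ell\,\beta_d\,\rho(z)^{-2/d}\int_U\rho .
\end{equation}
For general $A$, apply Eq.~\eqref{noconc} in the cube to the function $1-\chi$. With Eq.~\eqref{cubecost}, this gives $\langle c'\rangle_{\gamma'}\ge\beta_d\ell^d-K_N'\|1-\chi\|_{L^2(U)}-o_P(1)$, where $K_N'=O_P(1)$ does not depend on $\chi$. By Eqs.~\eqref{distort} and \eqref{down},
\[
\kappa_\ell\,\rho(z)^{2/d}\int\chi\,A:d\Sigma_N\ge\beta_d\ell^d-K'_N\|1-\chi\|_{L^2(U)}-o_P(1).
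\]
The same two limits give, almost surely,
\begin{equation}\label{lower}
\int_UA:\Sigma\ge\kappa_\ell^{-1}\beta_d\,\rho(z)^{-2/d}\int_U\rho .
\end{equation}

\textit{Isotropy.} Let $\ell\to0$ along a sequence, and let $A$ range over a countable dense set containing $I$. For each $A$ the sets $U$ shrink to $z$ with bounded eccentricity. By the Lebesgue differentiation theorem and Fubini's theorem, Eqs.~\eqref{upper} and \eqref{lower} imply that almost surely, for almost every $z$,
\[
\tr\Sigma(z)\le\beta_d\,\rho(z)^{1-2/d}\le A:\Sigma(z)
\]
for all symmetric positive definite $A$ with $\det A=1$. The choice $A=I$ gives $\tr\Sigma(z)=d\,p(z)$. For symmetric traceless $B$, the function $t\mapsto e^{tB}:\Sigma(z)$ is minimal at $t=0$, so $B:\Sigma(z)=0$. Therefore $\Sigma(z)=p(z)I$. Every subsequential limit equals this deterministic measure, so $\Sigma_N$ converges to it in probability. This completes the proof of the Proposition. \qed

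\end{document}
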